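# Sharp logarithmic Sobolev constants for the focussing NLS in 1D at large mass and large volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $2<p<6$, and let $\nu$ be the Gibbs measure of the focussing nonlinear Schrödinger equation for complex fields of mass at most $M$ on a circle of radius $L$. Suppose that $L$ and $M/L$ are bounded below. We find the asymptotics of the best constant $\alpha$ in the logarithmic Sobolev inequality for the $L^2$ metric. Let $b=\int_{\mathbf R}|Q_M'|^2$, where $Q_M$ is the soliton of mass $M$. Then $\alpha\ge c/(L^2b)$, and the spectral gap is asymptotic to $1/(L^2b)$ as $M\to\infty$. As $L\to\infty$ we have $\alpha\sim1/(L^2b)$ uniformly in $M$, which covers the thermodynamic limit at every positive density. For fixed $L$ and $M\to\infty$, the product $L^2b\alpha$ converges to a limit determined by the bottom of the spectrum of the ensemble without cutoff. For the cubic equation with Brownian loop as reference measure, this limit is less than one at weak coupling.

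**Classification:** 37L55; 35Q55; 60E15

## 1. Introduction

Fix $2<p<6$. The focussing NLS on $\mathbf T_L=\mathbf R/2\pi L\mathbf Z$ is the Hamiltonian flow of
$$H(u)=\frac12\int|u'|^2dx+\frac\kappa2\int|u|^2dx-U(u),\qquad U(u)=\frac1p\int|u|^pdx,\tag{1.1}$$
where $\kappa\ge0$. A coupling constant in front of $U$ can be absorbed by scaling, as in section 7. The phase space $\mathcal H$ is either $L^2(\mathbf T_L;\mathbf C)$ or its subspace of fields of mean zero, with inner product $\langle u,v\rangle=\Re\int u\bar v$ and norm $\|\cdot\|$.

Let $\mu$ be the Gaussian measure on $\mathcal H$ with covariance $(1-\partial^2)^{-1}$, and let $\mu_M$ be $\mu$ conditioned on $\Omega_M=\{\|u\|^2\le M\}$. Put $W=U+\frac{1-\kappa}2\|u\|^2$. All moments of $e^W$ under $\mu_M$ are finite [14, 5, 17]. The Gibbs measure of Lebowitz, Rose and Speer is
$$\nu=e^{W-\Lambda}\mu_M,\qquad\Lambda=\log\int e^Wd\mu_M.\tag{1.2}$$

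**Definition.** Let $\mathcal E(f)=\int|\nabla f|^2d\nu$, with the gradient taken in $\mathcal H$. Then $\nu$ satisfies $LSI(\alpha)$ if
$$\operatorname{Ent}(f^2):=\int f^2\log\frac{f^2}{\nu(f^2)}\,d\nu\le\frac2\alpha\,\mathcal E(f)$$
for all bounded Lipschitz $f$. From now on $\alpha$ is the largest such constant. Likewise, $\mathrm{gap}$ is the largest constant with $\mathrm{gap}\cdot\operatorname{Var}f\le\mathcal E(f)$.

Blower [2, Theorem 3.2] proved an LSI for $p=4$ when the product of coupling and mass is less than $3/(14\pi^2)$. Blower, Brett and Doust [3] treated all masses for $p\le4$. Li, Li and Tolomeo [15] gave a proof for that range with a careful treatment of the cutoff, and left $p>4$ open. Carlen, Fröhlich, Lebowitz and Wang [7] obtained quantitative inequalities with a soft cutoff. The proofs in [3, 15] perturb a convex Hamiltonian by a bounded function, so their constants are exponentially small in a power of the mass.

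We show that the true decay is polynomial, and find its coefficient. Let $Q$ be the positive even solution in $H^1(\mathbf R)$ of $-Q''+Q=Q^{p-1}$. Choose $m$ so that $Q_M(x)=m^{2/(p-2)}Q(mx)$ has mass $M$, and put
$$b=\int_{\mathbf R}|Q_M'|^2=c_pM^{(p+2)/(6-p)}.\tag{1.3}$$
For $p=4$ we have $b=M^3/48$. We fix an arbitrary $\rho>0$ and assume throughout that
$$L\ge\rho,\qquad M\ge\rho L,\qquad0\le\kappa\le1/\rho.\tag{1.4}$$
Under (1.4), Theorem 6.1 gives $\alpha\ge c/(L^2b)$ and the limits
$$L^2b\cdot\mathrm{gap}\to1\quad(M\to\infty),\qquad L^2b\,\alpha\to1\quad(L\to\infty),$$
$$L^2b\,\alpha\to\min\Bigl\{1,\frac{4(p-2)}{6-p}L^2\gamma\Bigr\}\quad(M\to\infty;\ L,\kappa\text{ fixed}).$$
Here $\gamma>0$ is the bottom of the spectrum for the infinite measure $e^W\mu$. For instance, the cubic equation at fixed density $M/L$ has $\alpha\sim48/(L^2M^3)$, which is of order $L^{-5}$.

In large volume, $\nu$ is known to concentrate near the solitons, by Rider [18] and Tolomeo and Weber [20]. See [19] for the fluctuations and [10] for the phase transition at weaker coupling. Such results do not bound $\alpha$ from below, since a set of tiny measure could still be metastable. Our main task is to exclude such sets.

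Section 2 contains the basic inequalities. In section 3 we prove that fields of large potential energy are unstable unless they are close to one soliton of full mass. Section 4 deals with small potential energy, and section 5 with a neighbourhood of the solitons. Section 6 combines these results, and section 7 applies them to the cubic NLS and Zakharov measures of [2].

Dividing phase space into unstable regions and a neighbourhood of the minimizers is a familiar strategy at low temperature. See Menz and Schlichting [16], Gong, He and Shen [11] for manifolds of minimizers, and Brooks and Di Gesù [6] in infinite dimensions. Chewi and Stromme [9] showed in finite dimensions that $\alpha$, unlike the gap, can be governed by regions far from the minimum.

We make no claim about KdV, $p=6$, two dimensions, densities tending to zero, or the best constant for the $H^{-1}$ norm of the gradient.

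## 2. Integration by parts and trigonometric blocks

Constants $c,C$ may depend on $p,\rho$ and on quantities fixed in the argument at hand. They do not depend on $L,M,\kappa$ unless these are fixed. Put $\sigma=(p-2)/(p+2)\in(0,1/2)$. Scaling and the Pohozaev identities give
$$b=\sigma m^2M,\qquad m\asymp b^\sigma,\qquad M\asymp b^{1-2\sigma},\qquad U_*:=\frac1p\int_{\mathbf R}Q_M^p=\frac{2b}{p-2}.$$

A *test function* is a bounded function on the continuous fields such that
$$|f(u)-f(v)|\le C_f(1+\|u\|_\infty+\|v\|_\infty)^{C_f}\|u-v\|.$$
Bounded Lipschitz functions of $U$ are examples. Functions given only on $\Omega_M$ are extended by radial retraction. The $\mu$-conditional expectations of a test function, given finitely many Fourier coefficients, converge with their gradients in $L^4(\mu)$, hence in $L^2(\nu)$. So smooth cylindrical functions, Lipschitz functions and test functions all give the same $\alpha$ and gap.

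Below, $f$ is a test function and $\mathcal E_1(f)=\mathcal E(f)+\nu(f^2)$. If $\sum\chi_i^2=1$, the IMS localization formula reads
$$\sum\mathcal E(\chi_if)=\mathcal E(f)+\int\sum|\nabla\chi_i|^2f^2d\nu.\tag{2.1}$$

We use the following standard facts; see [4, Proposition 3.1] and [1, chapter 5].

- A density $e^{-V}$ on a convex subset of Euclidean space, with $V''\ge\omega>0$, satisfies $LSI(\omega)$. By Fourier approximation, so does the Gaussian measure of covariance $(\omega-\partial^2)^{-1}$ conditioned on $\Omega_M$.
- $LSI(\omega)$ implies a gap of at least $\omega$. It also implies Herbst's bound $\int e^{tF}\le e^{t^2/2\omega}$ for $1$-Lipschitz $F$ of mean zero.
- Multiplying a measure by a density with values in $[a^{-1},a]$ changes its LSI constant by a factor of at most $a^2$ (Holley–Stroock).
- $\operatorname{Ent}(f^2)\le\operatorname{Ent}((f-\nu f)^2)+2\operatorname{Var}f$ (Rothaus).
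- The uniform measure on a circle of radius $\ell$ satisfies $LSI(\ell^{-2})$.

Let $\mathcal V\subset\mathcal H$ be a finite-dimensional space of trigonometric polynomials or of piecewise linear functions. On a coset of $\mathcal V$, the measure $\nu$ has conditional density proportional to $e^{-H}$ on a ball, and the derivatives $H',H''$ along $\mathcal V$ are well defined. Our vector fields take values in such a space, and together with their derivatives along it they grow polynomially in $\|u\|_\infty$. Write $\operatorname{div}_\nu Y=\operatorname{div}Y-H'[Y]$. Part (ii) of the next lemma is a form of the Bochner–Reilly formula; compare [13].

**Lemma 2.1** *(i) If $\langle Y,u\rangle\le0$ on $\partial\Omega_M$, then*
$$\int f^2(\operatorname{div}_\nu Y-\|Y\|^2)\,d\nu\le\mathcal E(f).\tag{2.2}$$
*(ii) Suppose that $X$ is smooth, and that $\langle X,u\rangle=0$ and $\langle Y,u\rangle\ge\|X\|^2$ on $\partial\Omega_M$. With $Z=DX[X]+Y$,*
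$$\int f^2\bigl(H'[Y]-H''[X,X]\bigr)d\nu\le\int\Bigl(f^2\bigl(\operatorname{div}Y+\operatorname{tr}((DX)^2)\bigr)+(Xf)^2+2fZf\Bigr)d\nu.\tag{2.3}$$
*Both statements hold on each coset separately.*

**Proof.** For an inward field, the divergence theorem gives $\int f^2\operatorname{div}_\nu Y\,d\nu\le-2\int fYf\,d\nu$, which implies (i).

For (ii), apply this inequality to the tangent field $(\operatorname{div}_\nu X)X$. It gives $\int f^2X(\operatorname{div}_\nu X)\,d\nu\le\int(Xf)^2d\nu$. Direct differentiation shows that
$$X(\operatorname{div}_\nu X)=\operatorname{div}_\nu Z-\operatorname{div}Y-\operatorname{tr}((DX)^2)+H'[Y]-H''[X,X].$$
On the boundary $\langle DX[X],u\rangle=-\|X\|^2$, so $-Z$ is inward. Hence $\int f^2\operatorname{div}_\nu Z\,d\nu\ge-2\int fZf\,d\nu$. $\square$

For $j\ge1$, let $u_j$ be the part of $u$ with frequencies $2^{j-1}\le|\xi|<2^j$. Put $q=2p-2$ and $G=\int|u|^q$, so that $|\nabla U|^2\le G$.

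**Lemma 2.2** *One can choose $z_j=z_j(u)$ in the $j$th block, with $\|z_j\|_s\le CL^{1/s}2^{-j/2}$ for $2\le s\le q$, such that $R^2=\sum_j16^j\|u_j-z_j\|^2$ satisfies*
$$\int\frac{R^2+G}{(L+U)^{1+2\sigma}}f^2d\nu\le C\mathcal E_1(f),\tag{2.4}$$
$$\int(R^2+G+U^{1+2\sigma})f^2d\nu\le C\mathcal E(f)+Cb^{1+2\sigma}\nu(f^2).\tag{2.5}$$

**Proof.** Under $\mu_M$, condition on $u-u_j$. Then $u_j$ is a Gaussian restricted to a centred ball, and it satisfies $LSI(4^{j-1})$. Point evaluations on the block are odd and $C2^{j/2}$-Lipschitz. Herbst's bound therefore gives $\mathbf E\|u_j\|_q\le C_0L^{1/q}2^{-j/2}$.

Let $z_j$ be the $L^2$-nearest point to $u_j$ among elements of the block with $\|z\|_q\le2C_0L^{1/q}2^{-j/2}$. Put $R_j=\|u_j-z_j\|$. This function is $1$-Lipschitz with median zero. The $L^q$ norm is $C2^{j(1/2-1/q)}$-Lipschitz on the block, so $R_j>0$ has probability at most $\exp(-c2^{2j/q})$. By Herbst's bound and Cauchy–Schwarz,
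$$\mathbf E\exp(c4^jR_j^2)\le1+C\exp(-c2^{2j/q}).$$
Now use $\int Fh^2\le\operatorname{Ent}(h^2)+\int h^2\,\log\int e^F$ with $F=c4^jR_j^2$, followed by the LSI. Multiplying by $4^j$ and summing, we obtain $\int R^2h^2d\mu_M\le C\int(|\nabla h|^2+h^2)d\mu_M$. For $h=fe^{W/2}$ this yields
$$\int R^2f^2d\nu\le C\mathcal E(f)+C\int(L+G)f^2d\nu<\infty.\tag{2.6}$$

The field $v=u-\sum z_j$ satisfies $\|v''\|\le R+\|u\|$, $\|v\|^2\le CM$ and $\|v\|_p^p+\|u\|^2\le C(L+U)$. With $a=2(p-2)/(3p+2)$, the Gagliardo–Nirenberg inequalities
$$\|v\|_q^q\le C\|v''\|^a\|v\|_p^{q-a}+C\|v\|_p^q,\qquad\|v\|_p^p\le C\|v''\|^{(p-2)/4}\|v\|^{(3p+2)/4}+C\|v\|^p$$
hold uniformly for $L\ge\rho$. We have $q/p\le1+2\sigma$ and $M^{p/2}\le Cb$. Also $(1+2\sigma)(p-2)/4<2$, because $p<6$. So Young's inequality gives
$$G\le\varepsilon R^2+C_\varepsilon(L+U)^{1+2\sigma},\qquad U^{1+2\sigma}\le\varepsilon R^2+C_\varepsilon b^{1+2\sigma}.$$
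The first of these and (2.6) give
$$\int(R^2+G)f^2d\nu\le C\mathcal E(f)+C\int(L+U)^{1+2\sigma}f^2d\nu,\tag{2.7}$$
and the second then gives (2.5). For (2.4), apply (2.7) to $f(A+L+U)^{-1/2-\sigma}$. When the constant $A$ is large, the term produced by the gradient of the weight is absorbed on the left. $\square$

**Lemma 2.3** *For $\omega\ge1$,*
$$\operatorname{Ent}(f^2)\le\frac4\omega\mathcal E(f)+\frac2\omega\int Gf^2d\nu+(\Lambda+C\omega M)\nu(f^2).\tag{2.8}$$
*Moreover $\Lambda\le Cb$, and*
$$\operatorname{Ent}(f^2)\le C\mathcal E(f)+Cb\,\nu(f^2).\tag{2.9}$$

**Proof.** Let $e^V$ be the density of $\nu$ relative to the Gaussian of covariance $(\omega-\partial^2)^{-1}$ conditioned on $\Omega_M$. Then $V\ge-\Lambda-C\omega M$ and $|\nabla V|^2\le2G+C\omega^2M$. Apply $LSI(\omega)$ to $fe^{V/2}$, with a cutoff in $U$ that is then removed by dominated convergence. This gives (2.8).

Relative entropy is nonnegative, so $\Lambda\le\nu(W)$, and $\nu(W)\le Cb$ by (2.5). Taking $\omega=1+b^{2\sigma}$ and using (2.5) again, we obtain (2.9). $\square$

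## 3. Instability of fields with large potential energy

Let $\tilde u(x)=m^{-2/(p-2)}u(x/m)$, a field on $\mathbf T_{Lm}$, and let $\bar Q$ be the periodization of $Q$ on that circle. The torus $\mathbf G=\mathbf T_1\times\mathbf T_{Lm}$ acts by $g\tilde u=e^{i\vartheta}\tilde u(\cdot-y)$ for $g=(\vartheta,y)$. We measure distance to the solitons by
$$\Delta(u)=\min_g\|\tilde u-g\bar Q\|+|U(u)/U_*-1|.$$
Since $|\nabla\Delta|^2\le C/M+CG/b^2$, the estimate (2.5) gives
$$\int|\nabla\Delta|^2f^2d\nu\le CM^{-1}\mathcal E_1(f).\tag{3.1}$$

**Proposition 3.1** *Given $\varepsilon,\Gamma>0$, there exists $A$ such that $\mathcal E(f)\ge\Gamma\nu(f^2)$ whenever (1.4) holds and $f$ vanishes on $\{U\le AL\}\cup\{\Delta\le\varepsilon\}$.*

The idea is that moving mass between distant parts of a field lowers its energy to second order. Multiplying the whole Brownian path by a function has infinite entropic cost, so we multiply only a sparse approximation to it. We build the approximation by shrinking Lévy–Ciesielski coefficients, as in the wavelet thresholding of Donoho and Johnstone.

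**Proof.** Suppose that the assertion fails along a sequence with $A\to\infty$. All limits in this proof refer to that sequence or to a subsequence.

Apply (2.1) to a dyadic partition in $L+U$. By (2.4), the localization error is at most $C\mathcal E_1(f)$. Selecting one piece, we may assume that
$$\nu(f^2)=1,\qquad\mathcal E(f)\le C,\qquad B\le L+U\le4B\ \text{ and }\ \Delta>\varepsilon\ \text{ on }\{f\ne0\},$$
where $B/L\to\infty$. On $\{f\ne0\}$, Hölder's inequality gives $\|u\|^2\le CL^{1-2/p}B^{2/p}=o(B)$.

*Step 1: the sparse approximation.* Divide $\mathbf T_L$ into dyadic arcs. Choose arc lengths $r_0\asymp(L/B)^{1/2}$ and $r_1\le r_0^2$. Let $\Pi_0$ and $\Pi$ be linear interpolation on the two meshes. Take $r_1$ so small that
$$\mathcal A=\{\|u-\Pi u\|_\infty\le r_0\}$$
has probability at least $1/2$ under $f^2\nu$. Let $\mathbf E$ denote expectation under $f^2\nu$ conditioned on $\mathcal A$.

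Let $\mathcal V$ consist of the fields in $\mathcal H$ that are piecewise linear on the fine mesh. Then $\mathcal A$ is a union of cosets of $\mathcal V$. Write $[F]$ for $\Pi F$, with its mean subtracted in the mean zero case.

For an arc $I=[x_-,x_+]$ with midpoint $x_I$, put $c_I(F)=|I|^{-1/2}(2F(x_I)-F(x_-)-F(x_+))$. Let $e_I$ be the tent function on $I$ with $\|e_I'\|=1$. With $c_I=c_I(u)$, and with sums over $r_1<|I|\le r_0$, we have $\Pi u=\Pi_0u+\sum c_Ie_I$. The derivatives of these terms are orthogonal. Define
$$\theta_I=\frac{|c_I|^{16}}{|c_I|^{16}+|I|^{-4}},\qquad w=\Pi_0u+\sum\theta_Ic_Ie_I,\qquad z=u-w.$$
Since $(1-\theta_I)|c_I|\le|I|^{-1/4}$, we have $\|z\|_\infty\le Cr_0^{1/4}$ on $\mathcal A$. In particular $\|z\|^2=o(M)$ and $\|z\|_p^p=o(B)$, uniformly. Put
$$S=\langle(\Pi u)',w'\rangle=\|(\Pi_0u)'\|^2+\sum\theta_I|c_I|^2\ge\|w'\|^2,\qquad n=L/r_0+\sum\theta_I.$$
Separating the cases $|c_I|^2\ge|I|^{-1/4}$ and $|c_I|^2<|I|^{-1/4}$ gives $\theta_I\le|I|^{1/4}\theta_I|c_I|^2+|I|^2$. Hence $n\le CL/r_0+r_0^{1/4}S=o(B+S)$.

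We estimate traces in the Hilbert norm $\|v\|_*^2=\|v'\|^2+r_0^{-2}\|v\|^2$. For piecewise linear $v$, this is uniformly equivalent to $\|\Pi_0v\|_*^2+\sum|c_I(v)|^2$. The derivative of $c_I\mapsto\theta_Ic_I$ has norm at most $17\theta_I$. So $Dw$ has operator norm at most $C$ and trace norm at most $Cn$.

On $\partial\Omega_M$ we have $\langle[w],u\rangle=M-\langle z,u\rangle>0$, so $-[w]$ is inward. On $\{f\ne0\}$ it satisfies $\operatorname{div}_\nu(-[w])-\|[w]\|^2\ge S-Cn-CB$. Thus (2.2) gives
$$\mathbf ES\le CB,\qquad\mathbf En=o(B).\tag{3.2}$$

*Step 2: the second variation.* Put $k=(B/M)^{1/2}\le C/r_0$. Let $\xi\in\mathbf Z/L$ with $0\le\xi\le k$, and let $\phi$ be $\cos\xi x$ or $\sin\xi x$. Define
$$t=\frac{\langle\Pi(\phi w),u\rangle}{M-\langle z,u\rangle},\qquad\psi=\phi-t,\qquad X=[\psi w],\qquad Y=[(\psi^2+\eta)w].$$
For piecewise linear $v$, we have $\|\Pi(Fv)-Fv\|_s\le Cr_1\|F'\|_\infty\|v\|_s$. So the interpolation errors here are of relative size $O(r_0)$, and $|t|\le2$.

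On $\partial\Omega_M$ we have $\langle X,u\rangle=0$ and, uniformly,
$$\|X\|^2\le\int\psi^2|u|^2+o(M),\qquad\langle Y,u\rangle=\int\psi^2|u|^2+\eta M+o(M).$$
Hence (2.3) applies for a suitable sequence of positive constants $\eta\to0$.

Consider the right side of (2.3). We have $DX[v]=[\psi\,Dw[v]]-Dt[v]\,[w]$, where
$$|Dt[v]|\le CM^{-1/2}(\|v\|+\|Dw[v]\|)\le CM^{-1/2}r_0\|v\|_*.$$
Multiplication by $\psi$ is bounded for $\|\cdot\|_*$. So the first part of $DX$ has norm at most $C$ and trace norm at most $Cn$. The second part has rank one and norm at most $CM^{-1/2}r_0\|w\|_*\le C(1+S/B)^{1/2}$. The same bounds hold for $DY$. Further,
$$\|X\|+\|Y\|\le C\|w\|,\qquad\|DX[X]\|^2\le Cr_0^2\|X\|_*^2\le C(r_0^2S+\|w\|^2).$$
Since $\|w\|^2=o(B)$ on $\{f\ne0\}$, (3.2) shows that the right side of (2.3), integrated over $\mathcal A$, is $o(B)$.

On the left side, the terms with $\kappa$ are $o(B)$. Interpolation acts on derivatives as an orthogonal projection, so the kinetic terms are at least
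$$\langle(\Pi u)',(\psi^2w)'\rangle-\|(\psi w)'\|^2=\sum_I(1-\theta_I)\Re\bigl(\bar c_I\,c_I(\psi^2w)\bigr)-\int\psi'^2|w|^2.\tag{3.3}$$
With $F=\psi^2$, we have the identity
$$c_I(Fw)=F(x_I)\theta_Ic_I+c_I(F)w(x_-)+|I|^{-1/2}\bigl(F(x_I)-F(x_+)\bigr)\bigl(w(x_+)-w(x_-)\bigr).$$
The first term makes a nonnegative contribution to (3.3). The other two are bounded by $C\xi|I|(\|w'\|_{L^2(I)}+\xi\|w\|_{L^2(I)})$. By Cauchy–Schwarz in each generation, their total contribution has modulus at most $C\xi L^{1/2}r_0^{1/4}(S+B)^{1/2}$. This has expectation $o(B)$, because $\xi^2L\le B/\rho$. Thus the kinetic terms have expectation at least $-C\xi^2M-o(B)$.

For the potential terms, we use
$$U''[\psi u,\psi u]-U'[\psi^2u]=(p-2)\int\psi^2|u|^p.$$
On $\{f\ne0\}$ we have $\|X-\psi u\|_p+\|Y-\psi^2u\|_p\le(o(1)+Ca_\xi)B^{1/p}$. Here $a_\xi=0$ when $\mathcal H=L^2$. In the mean zero case,
$$a_\xi=(L/B)^{1/p}\sum_\pm\bigl(|\hat u(\pm\xi)|+|\hat u(\pm2\xi)|\bigr),$$
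where $\hat u(\xi)$ is the mean of $e^{-i\xi x}u$. In both cases $a_0=0$, and $\sum_\xi a_\xi^2\le C$ by the inequalities of Bessel and Hölder. So $U''[X,X]-U'[Y]$ differs from $(p-2)\int\psi^2|u|^p$ by at most $(o(1)+Ca_\xi)B$.

Let $\Xi(\xi)=M^{-1}\int e^{i\xi x}|u|^2$. The two choices of $\phi$ give
$$\psi_{\cos}^2+\psi_{\sin}^2=|e^{i\xi x}-\Xi(\xi)|^2+o(1)\ge(1-|\Xi(\xi)|)^2-o(1).$$
Adding the two inequalities (2.3) and dividing by $B$, we obtain, uniformly in $\xi$,
$$\mathbf E(1-|\Xi(\xi)|)^2\le C\xi^2/k^2+C\mathbf Ea_\xi+o(1).\tag{3.4}$$

*Step 3: concentration of mass.* The case $\xi=0$ shows that $\|u\|^2/M\to1$ in probability. Hence $M=o(B)$ and $k\to\infty$.

For fixed $a\ge1$, average (3.4) over $\xi=1/L,\dots,\ell/L$, where $\ell=\lfloor kL/a\rfloor\to\infty$. The average of $a_\xi$ tends to zero. The average of $\cos\xi x$ is at most $\pi L/(\ell|x|)$ for $|x|\le\pi L$. Writing $|\Xi|^2$ as a double integral, we conclude that
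$$\limsup\mathbf E\,\tau(a)\le\frac Ca,\qquad\text{where}\quad\tau(a)=1-\sup_y\frac1M\int_{|x-y|\le a^2/k}|u|^2.\tag{3.5}$$
In particular, some field in $\{f\ne0\}$ has mass $M/2$ on an arc of length $C/k$. Hölder's inequality gives $B\ge cM^{p/2}k^{p/2-1}$, that is, $B\ge cb$. Conversely, (2.5) gives $B\le Cb$. Therefore
$$B\asymp b,\qquad k\asymp m,\qquad M\to\infty,\qquad\int(R^2+G)f^2d\nu\le Cm^4M.\tag{3.6}$$

*Step 4: identification of the profile.* Let $d\asymp m\log m$ be a power of two. Let $P$ project onto frequencies $|\xi|<d$; its range has real dimension $D\le CLd$. Put
$$v=Pu,\qquad\Psi=P\nabla H,\qquad\mathsf A=M^{-1}(\|v\|^2-v\otimes v).$$
Then $0\le\mathsf A\le1$, and $\mathsf A\Psi$ is tangent to $\partial\Omega_M$. Since $U$ is convex,
$$\operatorname{div}(\mathsf A\Psi)=\operatorname{tr}(\mathsf AH'')-\frac{D-1}M\langle v,\Psi\rangle\le CD\bigl(d^2+(G/M)^{1/2}\bigr).$$
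So (2.2), with $Y=-\mathsf A\Psi/2$, gives
$$\mathbf E\langle\mathsf A\Psi,\Psi\rangle\le CLd^3=o(m^4M).\tag{3.7}$$

By (3.5), $\mathbf E\sum_{j\le J}2^j\tau(4^j)\le C$ for some slowly growing $J\to\infty$. By Markov's inequality, we can therefore select fields $u\in\{f\ne0\}$ along the sequence such that
$$\|u\|^2/M\to1,\qquad R^2+G\le Cm^4M,\qquad\langle\mathsf A\Psi,\Psi\rangle=o(m^4M),\qquad\tau(4^j)\le C2^{-j}\quad(j\le J).$$
For these fields, Lemma 2.2 gives
$$\|v''\|^2\le C(R^2+M+Ld^3)\le Cm^4M,\qquad\|u-v\|^2\le C(d^{-4}R^2+L/d)=o(M).$$
After rescaling, $\tilde v$ is bounded in $H^2$, $\tilde u-\tilde v\to0$ in $L^2$, and $\tilde u$ is bounded in $L^{2p-2}$. After a translation, $|\tilde u|^2$ is tight. So a subsequence of $\tilde u$ converges in $L^2$ and $L^p$ to some $\varphi\in H^2(\mathbf R)$ with $\|\varphi\|=\|Q\|$.

The rescaled gradient $\tilde\Psi=P(-\tilde u''+\kappa m^{-2}\tilde u-|\tilde u|^{p-2}\tilde u)$ is bounded in $L^2$, and its component orthogonal to $\tilde v$ tends to zero. Since $d/m\to\infty$ and $Lm\to\infty$, the rescaled projection satisfies $PF-F\to0$ in $H^2$ for each $F\in C_c^\infty(\mathbf R)$. Hence $-\varphi''+\omega\varphi=|\varphi|^{p-2}\varphi$ for some real $\omega$.

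The first integral $|\varphi'|^2+\frac2p|\varphi|^p=\omega|\varphi|^2$ forces $\omega>0$. Then $\varphi=e^{i\vartheta}\omega^{1/(p-2)}Q(\sqrt\omega(\cdot-y))$ by [8, Theorem 8.1.6], and its mass forces $\omega=1$. Thus $\Delta(u)\to0$, which contradicts $\Delta(u)>\varepsilon$. $\square$

## 4. Escape from fields with small potential energy

When $U=O(M)$ the field may be locally stable. However, it can always form a peak by crossing a barrier of bounded height.

**Proposition 4.1** *Given $A>0$, there exists $c>0$ such that, for all large $M$, we have $\mathcal E(f)\ge c\,\nu(f^2)$ whenever $f$ vanishes on $\{U\ge AM\}$.*

**Proof.** Let $P$ project onto frequencies $|\xi|\le K$, and put $u^\perp=u-Pu$.

Let $T$ be a Fejér mean of $(1-\partial^2)^{-3/4}$. It is a positive operator of trace at most $CL$, and a contraction on $L^p$. Use (2.2) with $Y=-Tu$, and let the order of the mean tend to infinity. This gives
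$$\mathcal E(f)\ge\int\bigl(\tfrac12K^{1/2}\|u^\perp\|^2-CM\bigr)f^2d\nu,$$
with $C$ independent of $K$. Fix $K$ large. The assertion then holds for $f$ supported in $\{\|u^\perp\|^2\ge M/4\}$. A partition in $\|u^\perp\|/\sqrt M$ has localization error $O(1/M)\nu(f^2)$. So it remains to treat $f$ supported in $\{\|u^\perp\|^2\le M/2\}$.

Choose $e\in P\mathcal H$ with $\|e\|=1$, $\|e\|_1+\|e\|_\infty\le C$, and $|e|\ge c$ on an arc $I$ of length $c$. One may normalize $\sum_\xi\chi(\xi/K)e^{i\xi x}$ for a fixed nonzero $\chi\ge0$ in $C_c^\infty(0,1)$.

Condition on $u^\perp$, and put $M'=M-\|u^\perp\|^2\ge M/2$. Use the coordinates
$$u_t=te+s(t)v+u^\perp,\qquad s(t)=(1-t^2/M')^{1/2},\qquad v\in P\mathcal H,\quad v\perp e.$$
The mass constraint becomes $\|v\|^2\le M'$, which does not involve $t$. Given $v$ as well, $t$ has density proportional to $e^V$, where
$$V(t)=(D-1)\log s(t)-H(u_t),\qquad D=\dim P\mathcal H\le CM.$$

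We have $f(u_t)=0$ for $|t|\ge t_0$, where $t_0=CM^{1/p}$. Suppose that the curve meets $\{f\ne0\}$. The inequalities of M. Riesz and Bernstein then give $\|v\|_p+\|v\|_\infty+\|u^\perp\|_p\le CM^{1/p}$.

On $[-t_0,t_0]$ we have $|s'|\le CM^{1/p-1}$ and $|s''|\le C/M$. Hence $\dot u_t=e+o(1)$ in both $L^2$ and $L^\infty$, and $|U'(u_t)[\ddot u_t]|\le C$. The term $(D-1)\log s$ and the quadratic part of $H$ also have bounded second derivatives. Consequently
$$V''(t)\ge c\int_I|u_t|^{p-2}dx-C.$$
On $I$ we have $|u_t-u_{t'}|\ge c|t-t'|$, so $V''(t)+V''(t')\ge c|t-t'|^{p-2}-C$. Thus $V''\ge-C$ everywhere, and $V''\ge1$ outside an interval of bounded length.

It follows that $V=V_1+V_2$ with $V_1''\ge1/2$ and $|V_2|\le C$. For $F(t)=f(u_t)$, integration by parts gives
$$\int F'^2e^{V_1}dt=\int\bigl((Fe^{V_1/2})'\bigr)^2dt+\int\bigl(\tfrac14V_1'^2+\tfrac12V_1''\bigr)F^2e^{V_1}dt\ge\frac14\int F^2e^{V_1}dt.$$
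Since $|F'|\le2|\nabla f|$ and $V_2$ is bounded, integration over $v$ and $u^\perp$ completes the proof. $\square$

**Corollary 4.2** *Let $\varepsilon>0$. For all large $M$ there is a test function $0\le\chi\le1$, equal to $0$ on $\{\Delta\le\varepsilon\}$ and to $1$ on $\{\Delta\ge2\varepsilon\}$, such that every test function $h$ satisfies*
$$\mathcal E_1(\chi h)\le C\mathcal E(h)+(L^2b)^{-2}\nu(h^2).\tag{4.1}$$

**Proof.** Take $A$ from Proposition 3.1 with $\Gamma=1$. Join Propositions 3.1 and 4.1 by a partition that changes over $AM/\rho\le U\le2AM/\rho$. By (2.4), the localization error is at most $CM^{2\sigma-1}\mathcal E_1(f)$. So for large $M$ we have $\nu(f^2)\le C\mathcal E(f)$ whenever $f$ vanishes on $\{\Delta\le\varepsilon\}$.

Let $\chi_0$ be a fixed Lipschitz function of $\Delta$ with the required values, and put $a_n=\mathcal E_1(\chi_0^nh)$. The last inequality and (3.1) give $a_n\le C\mathcal E(h)+Cn^2M^{-1}a_{n-1}$. Since $L^2b$ is bounded by a power of $M$, we can take $\chi=\chi_0^n$ with $n$ large and fixed. $\square$

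## 5. Logarithmic Sobolev inequality near the solitons

We use normal coordinates along the solitons, as in [17, 19], and the two-scale argument of [12]. We also use Weinstein's theorem [21]: for $2<p<6$, the form
$$\mathcal L[v]=\int_{\mathbf R}\Bigl(|v'|^2+|v|^2-Q^{p-2}\bigl((p-1)(\Re v)^2+(\Im v)^2\bigr)\Bigr)$$
satisfies
$$\mathcal L[v]\ge c\|v\|_{H^1}^2-C\bigl(\langle v,Q\rangle^2+\langle v,iQ\rangle^2+\langle v,Q'\rangle^2\bigr).\tag{5.1}$$
The same bound holds with $\bar Q$ on all sufficiently large circles $\mathbf T_\ell$. To see this, split $v$ by a quadratic partition of unity that changes over $\ell\le|x|\le2\ell$; the errors are $o(1)\|v\|_{H^1}^2$.

**Proposition 5.1** *Given $\eta>0$, there exists $0<\varepsilon<1/4$ such that for all large $M$ there is a translation invariant set $\mathcal T$ with*
$$\Omega_M\cap\{\Delta\le3\varepsilon\}\subset\mathcal T\subset\Omega_M\cap\{U\ge U_*/2\}$$
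*and the following properties.*

*(i) The conditioned measure $\nu_{\mathcal T}=\nu(\cdot\mid\mathcal T)$ satisfies $LSI\bigl(1/((1+\eta)L^2b)\bigr)$.*

*(ii) There is a smooth $\Theta:\mathcal T\to\mathbf C$ with $|\Theta|=1$, $|\nabla\Theta|^2\le(1+\eta)/(L^2b)$ and $\Theta(u(\cdot-a))=e^{ia/L}\Theta(u)$.*

**Proof.** We work with the rescaled field on $\mathbf T_\ell$, where $\ell=Lm$, and omit tildes. The density is $e^{-\beta H}$ on $\{\|u\|^2\le M_0\}$, where $M_0=\|Q\|^2$, $\beta=b/\|Q'\|^2$, and $\kappa$ is replaced by $\kappa/m^2$. Rescaling multiplies squared gradients by $\beta/m^2$. So we must prove (i) and (ii) with $\ell^2\|Q'\|^2$ in place of $L^2b$.

Let $\delta>0$ be small and $K=\log^2\delta$. In this proof $o(1)$ refers to $M\to\infty$ followed by $\delta\to0$. Let $P$ project onto the fields in $\mathcal H$ with frequencies $|\xi|\le K$, and put $e=P\bar Q/\|P\bar Q\|$. The Fourier transform of $Q$ decays exponentially, so $\|\sqrt{M_0}\,e-\bar Q\|_{H^2}\le\delta^4$ for large $\ell$. Define
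$$\mathcal T=\Bigl\{u:\ \|u\|^2\le M_0,\quad\max_g\langle u,ge\rangle>(M_0-\delta^2)^{1/2},\quad\|u-Pu\|_p<\delta\Bigr\}.$$
By Bernstein's inequality, each point of $\mathcal T$ is within $CK\delta$ of some $g\bar Q$ in $L^2\cap L^p$. Conversely, each point of the ball within $\delta^3$ of some $g\bar Q$ in $L^2\cap L^p$ belongs to $\mathcal T$. Convergence to $Q$ in $L^2$, together with convergence of the $L^p$ norms, implies convergence in $L^p$. This gives both inclusions, for small $\varepsilon=\varepsilon(\delta)$.

*Coordinates.* Choosing a maximizing $g=(\vartheta,y)$, we write $u\in\mathcal T$ as $g(se+v)$, where $s>(M_0-\delta^2)^{1/2}$ and $v\in\mathcal N=\{e,ie,e'\}^\perp$.

This representation is unique. Indeed, two choices of $g$ differ by $o(1)$. Near either of them, the map $g\mapsto(\langle u,g\,ie\rangle,\langle u,ge'\rangle)$ has derivative $\sqrt{M_0}\operatorname{diag}(-1,\|e'\|^2)+o(1)$, so it is injective there. The implicit function theorem also gives $|\nabla y|=(1+o(1))/\|Q'\|$. Thus $\Theta=e^{iy/\ell}$ satisfies (ii).

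For (i), it suffices to take $f$ smooth and cylindrical, and to restrict to the range of a Fourier projection $P_n$, with bounds independent of large $n$. Indeed, $W$ is bounded on $\mathcal T$, and almost surely $P_nu\to u$ in $L^p$ and $\|u-Pu\|_p\ne\delta$. So dominated convergence applies as $n\to\infty$.

We record the unused mass by a variable $\zeta\in\mathbf C$. On the convex set
$$\mathcal K=\{(\zeta,v)\in\mathbf C\times\mathcal N:\ |\zeta|^2+\|v\|^2<\delta^2,\ \|v-Pv\|_p<\delta\}$$
put $s=(M_0-|\zeta|^2-\|v\|^2)^{1/2}$, and define
$$\Phi(g,\zeta,v)=e^{i\vartheta}\bigl((se+Pv)(\cdot-y)+(v-Pv)\bigr).$$
Only the low frequencies are translated, so $\|\partial_y\Phi\|=\|Q'\|+o(1)$. The other first derivatives of $\Phi$ are bounded for the $L^2$ norms.

Let $\pi$ be the probability measure proportional to $e^{-\beta H\circ\Phi}dg\,d\zeta\,dv$ on $\mathbf G\times\mathcal K$. In the variables $(g,s,v)$, the Jacobian of $\Phi$ is the $2\times2$ determinant of the components of $i(se+Pv)$ and $-(se+Pv)'$ along $ie$ and $e'/\|e'\|$. Its modulus is $M_0\|e'\|(1+o(1))$. For fixed $v$, area measure in $\zeta$ induces $2\pi s\,ds$. So $\Phi_*\pi$ has density $1+o(1)$ relative to $\nu_{\mathcal T}$. By Holley–Stroock, it suffices to treat $\Phi_*\pi$.

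Translation of the high frequencies alone preserves $\mathcal K$ and the $L^2$ and $H^1$ norms. Hence $g$ is uniformly distributed under $\pi$, and the conditional laws $\pi_y$ on $\mathcal K$ are isometric to one another. They do not depend on $\vartheta$.

*Convexity on the fibres.* Give $\mathcal K$ the norm $\|(\zeta,v)\|_1^2=|\zeta|^2+\|v\|_{H^1}^2$. Along a line with direction $(\dot\zeta,\dot v)$, we have
$$\dot s=O(\delta)\|(\dot\zeta,\dot v)\|_1,\qquad\ddot s=-(1+o(1))M_0^{-1/2}(|\dot\zeta|^2+\|\dot v\|^2).$$
The equation for $Q$ gives $H'(se+v)[e]=-\sqrt{M_0}+o(1)$. Also, $U''$ is Hölder continuous on bounded subsets of $L^p$. So the second derivative of $H(se+v)$ along the line is
$$H''[\dot se+\dot v,\dot se+\dot v]+\ddot s\,H'[e]=|\dot\zeta|^2+\mathcal L[\dot v]+o(1)\|(\dot\zeta,\dot v)\|_1^2.$$
By (5.1), this is at least $c\|(\dot\zeta,\dot v)\|_1^2$. Thus $\pi_y$ satisfies $LSI(c\beta)$ for $\|\cdot\|_1$, and hence for the $L^2$ norm.

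*Dependence on $y$.* We have $\partial_y(H\circ\Phi)=J\circ\Phi$, where $J(u)=U'(u)[(Pu)']$. Its derivative is
$$J'(u)[h]=U''(u)[h,(Pu)']+U'(u)[(Ph)'].$$
By translation invariance, $J$ vanishes on $P\mathcal H$. So at $u_0=\sqrt{M_0}\,ge$,
$$|J'(u_0)[h]|=|U''(u_0)[h-Ph,u_0']|\le CK^{-1/2}\|h\|_{H^1}.$$
Replacing $u_0$ by $\Phi(g,\zeta,v)$ changes this by at most $CK^C\delta^c\|h\|_{H^1}$, by Bernstein's inequality. Therefore $J\circ\Phi$ is $o(1)$-Lipschitz on $(\mathcal K,\|\cdot\|_1)$.

Let $F=f\circ\Phi$. Herbst's bound and the entropy inequality, followed by $LSI(c\beta)$, give
$$|\operatorname{Cov}_{\pi_y}(F^2,\beta J\circ\Phi)|\le o(1)\bigl(\beta\,\pi_y(F^2)\operatorname{Ent}_{\pi_y}(F^2)\bigr)^{1/2}\le o(1)\bigl(\pi_y(F^2)\,\pi_y(|\nabla f|^2)\bigr)^{1/2}.$$
Now $\partial_y\pi_y(F^2)=2\pi_y(F\partial_yF)-\operatorname{Cov}_{\pi_y}(F^2,\beta J\circ\Phi)$. So $\bar F(g)=\pi_y(F^2)^{1/2}$ satisfies
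$$|\partial_y\bar F|^2\le(\|Q'\|^2+o(1))\,\pi_y(|\nabla f|^2),\qquad|\partial_\vartheta\bar F|^2\le C\pi_y(|\nabla f|^2).$$
The entropy of $F^2$ is its mean entropy on the fibres plus the entropy of $\bar F^2$ on $\mathbf G$. The inequalities on the fibres and on the two circles give
$$\operatorname{Ent}_\pi(F^2)\le\bigl(C/\beta+C+2\ell^2(\|Q'\|^2+o(1))\bigr)\int|\nabla f|^2\circ\Phi\,d\pi.$$
Since $\ell,\beta\to\infty$, this proves (i). $\square$

## 6. The optimal constants

For fixed $L$ and $\kappa$, define
$$\gamma=\inf_f\frac{\int|\nabla f|^2e^Wd\mu}{\int f^2e^Wd\mu},$$
where $f$ ranges over the nonzero test functions that vanish when $U$ is sufficiently large. There is no mass cutoff in this definition.

**Theorem 6.1** *Let $2<p<6$ and $\rho>0$, and let the parameters satisfy (1.4).*

*(i) There exists $c=c(p,\rho)>0$ such that $\alpha\ge c/(L^2b)$.*

*(ii) We have $L^2b\cdot\mathrm{gap}\to1$ as $M\to\infty$, and $L^2b\,\alpha\to1$ as $L\to\infty$. Each limit is uniform in the other parameters.*

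*(iii) For fixed $L$ and $\kappa$, we have $\gamma>0$ and*
$$\lim_{M\to\infty}L^2b\,\alpha=\min\Bigl\{1,\frac{4(p-2)}{6-p}L^2\gamma\Bigr\}.$$

**Proof.** Write $T=L^2b$ and fix $\eta>0$. For large $M$, take $\varepsilon,\mathcal T,\Theta$ from Proposition 5.1 and $\chi$ from Corollary 4.2. Then $\chi=1$ on $\Omega_M\setminus\mathcal T$. The case $h=1$ of (4.1) gives
$$\nu(\Delta\ge2\varepsilon)\le\mathcal E_1(\chi)\le T^{-2}.\tag{6.1}$$

*The gap.* For $h=f-\nu_{\mathcal T}(f)$, Proposition 5.1(i) and (4.1) give
$$\nu(h^2)\le((1+\eta)T+C)\mathcal E(f)+T^{-2}\nu(h^2).$$
So $\liminf T\cdot\mathrm{gap}\ge1/(1+\eta)$.

Conversely, take $f=\psi(\Delta)\Theta$, where $\psi$ is Lipschitz and decreases from $1$ at $2\varepsilon$ to $0$ at $3\varepsilon$. Translation invariance gives $\nu(f)=0$, and (6.1) gives $\nu(|f|^2)\to1$. By (3.1) and (6.1), $\int|\nabla\psi(\Delta)|^2d\nu\le CT^{-2}$. Using the real and imaginary parts of $f$, we obtain $\limsup T\cdot\mathrm{gap}\le1+\eta$. As $\eta$ is arbitrary, this proves the first limit in (ii).

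*The entropy.* We may assume that $f\ge0$ and $\nu(f^2)=1$. Put $h=f-1$ and $h_*=\chi h$. Then $\nu(h^2)\le2\operatorname{Var}f\le\min\{2,CT\mathcal E(f)\}$. So (4.1) gives
$$\mathcal E_1(h_*)\le C\mathcal E(f).\tag{6.2}$$
Let $\varphi(t)=t\log t-t+1$, so that $\operatorname{Ent}(f^2)=\int\varphi(f^2)d\nu$. With $a=\nu_{\mathcal T}(f^2)$,
$$\int_{\mathcal T}\varphi(f^2)\,d\nu=\nu(\mathcal T)\bigl(\operatorname{Ent}_{\nu_{\mathcal T}}(f^2)+\varphi(a)\bigr).$$
Here $\varphi(a)\le(a-1)^2\le C\nu(h_*^2)$, because $\nu(\mathcal T)(1-a)=\int_{\mathcal T^c}h(f+1)\,d\nu$.

Off $\mathcal T$ we use the pointwise bound $\varphi(f^2)\le(1+\eta)h^2\log_+h^2+Ch^2$. Since $\nu(h_*^2)\le2$, we also have $\int h_*^2\log_+h_*^2\,d\nu\le\operatorname{Ent}(h_*^2)+2\nu(h_*^2)$. Together these give
$$\operatorname{Ent}(f^2)\le2(1+\eta)T\int_{\mathcal T}|\nabla f|^2d\nu+(1+\eta)\operatorname{Ent}(h_*^2)+C\mathcal E(f).\tag{6.3}$$
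By (2.9) and (6.2), $\operatorname{Ent}(h_*^2)\le Cb\,\mathcal E(f)$. Thus $1/\alpha\le(1+\eta+CL^{-2})T$. Since $\alpha\le\mathrm{gap}$, this proves the second limit in (ii). It also proves (i) for large $M$.

*Bounded $M$.* In this case $|\Lambda|\le C$. So $\nu\ge c\mu_M$, and $\nu\le C_A\mu_M$ on $\{U\le A\}$. For $h=f-\mu_M(f)$, the gap of $\mu_M$ and (2.5) give
$$\nu(h^2)\le C_A\mathcal E(f)+CA^{-1}\mathcal E_1(h).$$
Taking $A$ large bounds the gap from below. Rothaus's inequality and (2.9) now complete the proof of (i).

*The free energy.* From here on, $L$ and $\kappa$ are fixed. The estimate (6.1) holds for every fixed $\varepsilon$, so $U/U_*\to1$ in probability. By (2.5), $U/U_*$ is uniformly integrable, so $\nu(U)\sim U_*$.

For $0<s\le1$, let $\nu_s$ be the measure with $sU$ in place of $U$. The substitution $u(x)=a^{-1/2}\phi(ax)$, with $a=s^{2/(p+2)}$, turns it into our measure with parameters $aL$, $a^2M$ and $\kappa/a^2$. Hence $s\,\nu_s(U)\sim s^{4/(6-p)}U_*$. Since $\nu_s(U)$ increases with $s$, dominated convergence gives
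$$\Lambda=O(M)+\int_0^1\nu_s(U)\,ds\sim\frac{6-p}4U_*=\frac{6-p}{2(p-2)}\,b.\tag{6.4}$$

*The upper bound in (iii).* Let $f$ be any function admitted in the definition of $\gamma$. For large $M$ it is supported in $\Omega_M\cap\{U<M\}$, so Proposition 4.1 shows that $\gamma>0$. Its support has $\nu$-measure at most $C_fe^{-\Lambda}$. By Jensen's inequality, $\operatorname{Ent}(f^2)\ge(\Lambda-\log C_f)\nu(f^2)$. Hence $\limsup\Lambda\alpha\le2\gamma$. Together with (6.4) and $\alpha\le\mathrm{gap}$, this gives the upper bound.

*The lower bound in (iii).* Choose smooth functions of $U/\sqrt M$ with $\chi_0^2+\chi_1^2=1$, where $\chi_0=1$ for $U\le\sqrt M$ and $\chi_0=0$ for $U\ge2\sqrt M$. Put $h_i=\chi_ih_*$. Entropy is subadditive, so $\operatorname{Ent}(h_*^2)\le\operatorname{Ent}(h_0^2)+\operatorname{Ent}(h_1^2)$. By (2.4) and (6.2),
$$\int|\nabla\chi_i|^2h_*^2\,d\nu\le CM^{\sigma-1/2}\mathcal E(f)=o(1)\mathcal E(f).$$
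Proposition 3.1 gives $\nu(h_1^2)=o(1)\mathcal E(f)$. So $\operatorname{Ent}(h_1^2)=o(b)\mathcal E(f)$ by (2.9).

For large $M$, the set $\mathcal O=\{U\le2\sqrt M\}$ lies in $\Omega_M\setminus\mathcal T$. Hence $h_0=\chi_0h$ and
$$\gamma\,\nu(h_0^2)\le\mathcal E(h_0)\le\int_{\mathcal O}|\nabla f|^2d\nu+o(1)\mathcal E(f).$$
By (2.8) with $\omega=1$, and (2.4), we have $\operatorname{Ent}(h_0^2)\le(\Lambda/\gamma+CM)\mathcal E(h_0)$. We insert these bounds into (6.3). Since $\mathcal O$ and $\mathcal T$ are disjoint and $M=o(b)$, we obtain
$$2/\alpha\le(1+\eta)\max\{2T,\Lambda/\gamma\}+o(b).$$
Now use (6.4) and let $\eta\to0$. $\square$

## 7. Application to the cubic NLS and the Zakharov system

The measure in [2, (3.3)–(3.4)] is Brownian loop of mean zero, weighted by $\exp(\frac\lambda4\int|u|^4\frac{d\theta}{2\pi})$ and restricted to $\int|u|^2\frac{d\theta}{2\pi}\le N$. Let $\alpha(\lambda,N)$ and $\mathrm{gap}(\lambda,N)$ be its best constants for the metric of $L^2(d\theta/2\pi)$.

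**Corollary 7.1** *Let $b=\pi^2\lambda^2N^3/12$ and $r>0$.*

*(i) If $\lambda\ge r$ and $\lambda N^3\ge r$, then $b\,\alpha(\lambda,N)\ge c(r)>0$. Moreover $b\,\alpha(\lambda,N)\to1$ as $\lambda\to\infty$, uniformly on $\lambda N^3\ge r$.*

*(ii) For fixed $\lambda>0$ and $N\to\infty$, we have $b\cdot\mathrm{gap}(\lambda,N)\to1$, and $b\,\alpha(\lambda,N)$ converges to a limit in $(0,1]$. This limit equals $1$ for $\lambda\ge25/128$ and tends to $0$ as $\lambda\to0$.*

**Proof.** Put $L=(2\pi\lambda)^{1/3}$ and $u(\theta)=(2\pi/L)^{1/2}\phi(L\theta)$. Then $\phi$ has the law (1.2) with $\kappa=0$ and $M=NL^2$. We have $M^3/48=b$ and $M/L=(2\pi\lambda N^3)^{1/3}$. Distances are multiplied by $L$, so $\alpha(\lambda,N)=L^2\alpha$, and likewise for the gap. Theorem 6.1 therefore gives (i), and gives (ii) with the limit $\min\{1,4L^2\gamma\}$. It remains to estimate $\gamma$.

Let $\zeta\in\mathbf C$ be the coefficient of $(2\pi L)^{-1/2}e^{ix/L}$ in $\phi$, and freeze the other coefficients. Conjugation by $e^{-H/2}$ turns the Dirichlet form in $\zeta$ into a planar Schrödinger form with potential
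$$\tfrac14|\nabla_\zeta H|^2-\tfrac12\nabla_\zeta\cdot\nabla_\zeta H\ge\frac{\|\phi\|^2}{\pi L}-\frac1{L^2}\ge\frac{|\zeta|^2}{\pi L}-\frac1{L^2}.$$
The ground state energy of the harmonic oscillator gives $\gamma\ge2(\pi L)^{-1/2}-L^{-2}$. Thus $L^2\gamma\ge\sqrt{8\lambda}-1$, which is at least $1/4$ when $\lambda\ge25/128$.

Finally, $L^2\gamma$ is the infimum of the corresponding quotient in the original variables. Test it on $f=\psi(A^{-1}\int|u|^4)$, where $\psi$ is a smooth cutoff equal to $1$ near zero. As $\lambda\to0$, the quotient converges to its value for Brownian loop. That value tends to zero as $A\to\infty$. $\square$

Thus at weak coupling the logarithmic Sobolev constant and the spectral gap both decay as $N^{-3}$, but with different coefficients.

**Corollary 7.2** *Consider the Zakharov measure [2, (4.5)] with mass cutoff $B$, and measure the gradient in the envelope variable in $L^2$. Its best logarithmic Sobolev constant on cylindrical functions is asymptotic to $12/(\pi^2B^3)$ as $B\to\infty$.*

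**Proof.** The measure is the product of the cubic measure with $\lambda=1$, $N=B$ and two Gaussian factors that satisfy $LSI(1)$. The best constant of a product is the least of the constants of its factors. Now apply Corollary 7.1(ii). $\square$
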